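\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amssymb,mathrsfs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{AsE}{Assumption E}
\newtheorem*{AsR}{Assumption R}
\newtheorem*{AsM}{Assumption M}
\newtheorem*{AsSC}{Assumption SC}
\newtheorem*{AsER}{Assumption ER}
\newtheorem*{AsN}{Assumption N}

\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sp}{\mathscr S}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Identification of Binary Games]{A Short Proof of Identification in\\ Binary Games with Correlated Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

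\begin{abstract}
This paper gives a short proof of the theorem of Liu, Vuong and Xu that, in a binary game with correlated private types, exclusion restrictions and rank conditions identify a player's payoffs and type quantiles up to one location and one scale. First, the choice of a cutoff yields a linear equation in payoffs and quantiles whose coefficients are observed. Second, a dimension count shows that two zeros force a solution of this equation to vanish. Since an increasing affine map matches any two structures at two quantiles, the theorem follows by subtraction. The proof needs neither a state-by-state recovery of location and scale nor a separate argument for the sign of strategic effects, and it removes the support condition on which that argument relied.

\medskip\noindent
\textbf{Keywords:} Identification, Discrete Game, Correlated Types, Exclusion Restrictions

\noindent
\textbf{JEL}: C14, C35, C57, and C72
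\end{abstract}

\maketitle

\section{Introduction}

Binary games with private information are a standard description of market entry and of social interactions \citep[see, e.g.,][]{seim,bd}. In both settings, players may act alike because they respond to one another or because their unobserved types are correlated. \citet{lvx}, hereafter LVX, show that the data can separate the two explanations without parametric assumptions. Their main identification theorem (Proposition 6) says that one location--scale normalization determines a player's payoffs, and the quantiles of her type, across all states linked to the normalized state by overlapping choice probabilities.\footnote{Numbers refer to the arXiv version of LVX. Their rationalization results are a separate matter, which we neither use nor reprove.} In this paper, we give a simpler proof of that theorem.

The original proof starts from the indifference condition of the marginal type and the identification of her beliefs (Lemmas 1 and 2). Three further steps follow. Payoffs are identified at each state, up to a location and a scale specific to that state (Lemma 3). The sign of the scale is obtained from an inequality for a type away from the margin (Proposition 5). The locations and scales are then solved for from one state to the next (Proposition 6). The first and third of these steps each split into two cases, according to the rank of a matrix.

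Our proof is simpler in three respects. First, we match two observationally equivalent structures at two quantiles and show that their difference is zero. No location or scale is ever attached to an individual state. Second, one dimension count covers both ranks, and it serves as both the initial and the inductive step. Third, the sign argument disappears, because an affine map that matches two increasing functions at two points has positive slope. We therefore do not need the support condition by which LVX identify beliefs away from the margin, and their sign result becomes a corollary under weaker hypotheses.

Several ingredients are borrowed. The equilibrium equation, the observation that payoffs lie in the kernel of a conditional covariance matrix, and the chain of states are due to LVX. They also remark that two quantiles could be normalized in place of the payoffs. Their formula for beliefs builds on the local instrumental variables of \citet{hv}. We reach the equilibrium equation through a first-order condition written in observables, as \citet{gpv} do for auctions, and we express payoffs through choice probabilities, as in \citet{hm} and \citet{am07}. \citet{bsx} use the integrated quantile function, and an equation linear in quantiles, for dynamic binary choice. Matching two values and subtracting is the familiar way to prove that a cardinal utility is unique.

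Related identification results rest on other assumptions. \citet{bhkn} take the distribution of types as known, \citet{lt} use additively separable excluded regressors, and \citet{am19} combine independent types with unobserved heterogeneity. \citet{xie} studies beliefs out of equilibrium, while \citet{dpt} allow correlated types but test for multiple equilibria. We know of no proof of the LVX theorem other than the original one.

Section 2 sets out the model. Section 3 states two lemmas and the theorem. Section 4 gives an explicit formula for the payoffs and explains how the rank condition must be read. Section 5 concludes. The proofs, in the Appendix, use no result of LVX.

\section{Model and Equilibrium}

There are $I\ge2$ players. All of them, and the researcher, observe a state $X$. Player $j$ also observes her type $U_j\in\R$, chooses $Y_j\in\{0,1\}$, and receives
\[
Y_j\,[\pi_j(Y_{-j},X)-U_j].
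\]
A structure $S$ consists of the functions $\pi_j$ and the distribution of $U=(U_1,\dots,U_I)$. In a monotone pure strategy Bayesian Nash equilibrium (m.p.s.\ BNE), $Y_j=\one[U_j\le u_j^*(X)]$ and the action of every type maximizes her expected payoff. We write $\Sp_W$ for the support of a random vector $W$.

\begin{AsE}[Exogeneity]
$U$ is independent of $X$.
\end{AsE}

\begin{AsR}[Regularity]
The support of $U$ is a product of intervals, and $U$ has a density that is positive and continuous a.e.\ on its interior.
\end{AsR}

\noindent
Thus each marginal distribution function $F_{U_j}$ is continuous, and its inverse $Q_{U_j}$ is continuous and strictly increasing on $(0,1)$. LVX take assumption R to include continuous differentiability of the copula $C_U$ of $U$, and so do we.\footnote{See their Appendix B.3 and Section 5.2, and the continuity of beliefs used in their Appendix A.1. For the player $i$ under study, we only need $\partial C_U(\alpha)/\partial\alpha_i$ to exist and be continuous where $0<\alpha_i<1$.}

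\begin{AsM}[Monotonicity]
Against any cutoff strategies of her rivals, a player's expected payoff from action $1$ is nonincreasing in her type.
\end{AsM}

Following LVX, let $\mathcal M_2$ be the class of structures that satisfy E, R and M and in which one m.p.s.\ BNE is played at each state. Assumption M serves to ensure that such an equilibrium exists, and it does not enter our proofs. Two structures are observationally equivalent if they generate the same distribution of $Y$ given $X=x$ for all $x\in\Sp_X$. As in LVX, conditional distributions are taken as given at every value of the conditioning variable, and conditional supports lie within unconditional ones.

Let $\alpha_j(x)=\E(Y_j|X=x)$ and $\alpha(x)=(\alpha_1(x),\dots,\alpha_I(x))$. The variables $V_j=F_{U_j}(U_j)$ are uniform, have joint distribution function $C_U$, and are jointly independent of $X$. Given $X=x$, almost surely
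\begin{equation}\label{eq:cutoff}
Y_j=\one[V_j\le\alpha_j(x)],\qquad j=1,\dots,I.
\end{equation}

\section{Nonparametric Identification}

As LVX note, the copula can be read directly from \eqref{eq:cutoff}. For any set $J$ of players, $\E(\prod_{j\in J}Y_j|X=x)$ is the value of $C_U$ at the point with coordinates $\alpha_j(x)$ for $j\in J$ and $1$ elsewhere. Hence $C_U$ is identified on the closure of the set of such points. The theorem concerns the payoffs and the quantiles.

\subsection{A Linear Equation}

We maintain two conditions of LVX.

\begin{AsSC}[Support]
$\Sp_{\alpha(X)}$ is convex and has nonempty interior in $\R^I$.
\end{AsSC}

\begin{AsER}[Exclusion]
$X=(X_1,\dots,X_I)$, and $\pi_j$ depends on $X$ only through $X_j$.
\end{AsER}

Fix a player $i$, and let $m=2^{I-1}$ be the number of action profiles $a$ of her rivals. For $z\in\Sp_{X_i}$, write $\pi(z)=(\pi_i(a,z))_a\in\R^m$. Let $Q=Q_{U_i}$ and $\iota=(1,\dots,1)^\top\in\R^m$. Define $G:[0,1]^I\to\R^m$ and its derivative $b$ by
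\[
G_a(\alpha)=\Pr\big(V_i\le\alpha_i,\ \one[V_j\le\alpha_j]=a_j\text{ for all }j\ne i\big),
\qquad b(\alpha)=\frac{\partial G(\alpha)}{\partial\alpha_i}.
\]
Each $G_a$ is a signed sum of margins of $C_U$. So $G$ is continuous, and $b$ is continuous where $0<\alpha_i<1$. By \eqref{eq:cutoff},
\begin{equation}\label{eq:observed}
G_a(\alpha(x))=\Pr(Y_i=1,\,Y_{-i}=a\,|\,X=x).
\end{equation}
Next, let
\[
D(z)=\{\alpha\in\Sp_{\alpha(X)|X_i=z}:0<\alpha_i<1\},\qquad
A(z)=\Sp_{\alpha_i(X)|X_i=z}\cap(0,1).
\]
Since supports in $[0,1]^I$ are compact, $A(z)=\{\alpha_i:\alpha\in D(z)\}$.

\begin{definition}
A \emph{solution} is a pair of functions $p:\Sp_{X_i}\to\R^m$ and $q:(0,1)\to\R$, with $q$ continuous, such that
\begin{equation}\label{eq:linear}
p(z)^\top b(\alpha)=q(\alpha_i)\qquad\text{for all }z\in\Sp_{X_i}\text{ and }\alpha\in D(z).
\end{equation}
\end{definition}

\noindent
The solutions form a vector space. The constant pair $(\iota,1)$ belongs to it, because $\iota^\top G(\alpha)=\alpha_i$. So does every structure that fits the data.

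\begin{lemma}\label{lem:solution}
Let $S,\tilde S\in\mathcal M_2$ be observationally equivalent and satisfy assumptions SC and ER. Then $(\pi,Q)$ and $(\tilde\pi,\tilde Q)$ are both solutions of \eqref{eq:linear}.
\end{lemma}
\begin{proof}
See Appendix \ref{app:solution}.
\end{proof}

\subsection{The Rank Condition}

Because $V_i$ is uniform,
\[
G_a(t,\alpha_{-i}(x))=\int_0^t\Pr(Y_{-i}=a\,|\,X=x,V_i=v)\,dv .
\]
Thus $\Sigma=b(\alpha(X))$ is the belief of the marginal type about her rivals' actions, which LVX denote by $\Sigma^*_{-i}(X)$. Their rank conditions refer to the matrix
\[
\cR(z)=\E\big[\,\overline\Sigma\;\overline\Sigma^\top\,\big|\,X_i=z\big],
\qquad \overline\Sigma=\Sigma-\E[\Sigma\,|\,X_i,\alpha_i(X)].
\]
When $\alpha_i(X)\in\{0,1\}$, no type need be indifferent, and we set $\overline\Sigma=0$. The proof of LVX (Appendix C.2) likewise uses only states with $0<\alpha_i(x)<1$. Section \ref{sec:corner} shows that the theorem has to be read this way.

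The next lemma is the only place where the rank is used.

\begin{lemma}\label{lem:zeros}
Let $S\in\mathcal M_2$ satisfy assumptions SC and ER, and let $\cR(z)$ have rank $m-k$ with $k\in\{1,2\}$. If $(p,q)$ is a solution and $q$ vanishes at $k$ distinct points of $A(z)$, then $p(z)=0$ and $q$ vanishes on all of $A(z)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:zeros}.
\end{proof}

\begin{example}
With two players, $b=(1-\beta,\beta)^\top$, where $\beta=\partial C_U/\partial\alpha_i$. On $D(z)$, equation \eqref{eq:linear} says that $q(\alpha_i)$ is an affine function of $\beta(\alpha)$, and the same holds for $Q(\alpha_i)$. Two zeros of $q$ give different values of $Q$, hence different values of $\beta$. An affine function of $\beta$ with two zeros vanishes, so $p(z)=0$.
\end{example}

\subsection{Identification of Payoffs and Quantiles}

The theorem holds on the states that can be reached from a reference state $z^*\in\Sp_{X_i}$. The following definition and normalization are those of LVX.

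\begin{definition}\label{def:chain}
Put $\CC^0=\{z^*\}$. Form $\CC^{n+1}$ by adding to $\CC^n$ every $z\in\Sp_{X_i}$ such that, for some $z'\in\CC^n$, either
\begin{itemize}
\item[(a)] $\cR(z)$ has rank $m-2$ and $A(z)\cap A(z')$ has at least two points, or
\item[(b)] $\cR(z)$ has rank $m-1$ and $\Sp_{\alpha_i(X)|X_i=z}\subseteq A(z')$.
\end{itemize}
Let $\CC^\infty=\bigcup_n\CC^n$ and $A^\infty=\Sp_{\alpha_i(X)|X_i\in\CC^\infty}\cap(0,1)$.
\end{definition}

\begin{AsN}[Normalization]\leavevmode
\begin{itemize}
\item[(i)] $\cR(z^*)$ has rank $m-2$, and there are $\alpha,\alpha'\in D(z^*)$ with $\alpha_i\ne\alpha_i'$.
\item[(ii)] These points can be chosen so that $(\alpha_i,\alpha'_{-i})\in\Sp_{\alpha(X)}$.
\item[(iii)] $\pi_i(a^0,z^*)=0$ for a fixed profile $a^0$, and $\|\pi(z^*)\|=1$.
\end{itemize}
\end{AsN}

\noindent
The requirements on $\alpha$ and $\alpha'$ in (i) and (ii) make up assumption V of LVX. We list (ii) only for comparison.

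\begin{proposition}\label{prop:main}
Let $S\in\mathcal M_2$ satisfy assumptions SC, ER and N(i). For every observationally equivalent $\tilde S\in\mathcal M_2$ satisfying ER, there are constants $c\in\R$ and $s>0$ such that
\[
\tilde\pi=c\,\iota+s\,\pi\quad\text{on }\CC^\infty,
\qquad
\tilde Q=c+s\,Q\quad\text{on }A^\infty .
\]
If both structures satisfy N(iii), then $c=0$ and $s=1$. In particular, under SC, ER and N, the payoff $\pi_i(a,z)$ is point identified for every $a$ and every $z\in\CC^\infty$, and $Q_{U_i}$ is point identified on $A^\infty$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The last sentence is Proposition 6 of LVX. Their sign result (Proposition 5) was an input to the original proof. It now follows, without N(ii), by taking $z^*=z$ and using $s>0$.

\begin{corollary}
Let $S\in\mathcal M_2$ satisfy assumptions SC and ER. If $\cR(z)$ has rank $m-2$ and $A(z)$ has at least two points, then the sign of $\pi_i(a,z)-\pi_i(a',z)$ is identified for all profiles $a,a'$.
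\end{corollary}

\section{Discussion}

We add two comments. Neither is needed for the proof.

\subsection{An Explicit Formula}

Although the proof compares two structures, it also gives a construction. Let $\cR(z)$ have rank $m-k$ with $k\in\{1,2\}$, and let $\alpha^1,\dots,\alpha^k\in D(z)$ have distinct $i$th coordinates. Every solution satisfies $\cR(z)p(z)=0$ by Appendix \ref{app:zeros}, and therefore
\begin{equation}\label{eq:formula}
p(z)=\Big[\cR(z)+\sum_{l=1}^k b(\alpha^l)b(\alpha^l)^\top\Big]^{-1}\sum_{l=1}^k q(\alpha_i^l)\,b(\alpha^l).
\end{equation}
The inverse exists because the summands are positive semidefinite and their common kernel is the kernel of the injective map $L$ in that appendix.

Assign the values $0$ and $1$ to the quantiles at two points $t_1<t_2$ of $A(z^*)$. Formula \eqref{eq:formula} turns known quantiles into payoffs, and \eqref{eq:linear} turns known payoffs into further quantiles. Alternating the two along Definition \ref{def:chain} recovers $(\pi,Q)$ in these units. One increasing affine map then imposes N(iii).

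\subsection{States without a Marginal Type}\label{sec:corner}

The convention for $\overline\Sigma$ has no effect when $0<\alpha_i(X)<1$, which always holds if $U_i$ has support $\R$. With bounded types, the theorem would fail if the remaining states counted toward the rank.

\begin{example}
Take $I=3$, $i=1$ and independent types, uniform on $[0,1]$. Let $\pi_j(\cdot,x_j)=x_j$ for $x_j\in[0,1]$. With probability $1/2$, $X$ is uniform on $[0,1]^3$, so that $\Sp_{\alpha(X)}=[0,1]^3$. Otherwise $X_1=z^*=2$, and $(X_2,X_3)$ is uniform on
\[
(0.1,0.1),\quad(0.2,0.2),\quad(0.6,0.6),\quad(0.6,0.8),\quad(0.8,0.6).
\]
The payoffs $\pi_1(a,z^*)=2a_2$ and $\tilde\pi_1(a,z^*)=2a_3$ both give $\alpha_1=0.2$, $0.4$, $1$, $1$, $1$ at these points, so they are observationally equivalent. After player 1's payoffs and type are divided by $2\sqrt2$, both satisfy N(iii) with $a^0=(0,0)$ and the Euclidean norm. The beliefs at the last three points are affinely independent, since their means $(x_2,x_3)$ are. Counting them would give $\cR(z^*)$ rank $2=m-2$, and all of assumption N would hold.
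\end{example}

\section{Conclusion}

This paper derives the identification theorem of LVX from two facts: all structures that fit the data solve the same linear equation, and two quantiles determine a solution on the states linked to the reference state. The signs of strategic effects then follow from the monotonicity of quantile functions. Like the original theorem, the result assumes that one equilibrium is played at each state.

\begin{thebibliography}{99}

\bibitem[Aguirregabiria and Mira(2007)]{am07}
Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. \emph{Econometrica} 75, 1--53.

\bibitem[Aguirregabiria and Mira(2019)]{am19}
Aguirregabiria, V. and P. Mira (2019). Identification of games of incomplete information with multiple equilibria and unobserved heterogeneity. \emph{Quantitative Economics} 10, 1659--1701.

\bibitem[Bajari et~al.(2010)]{bhkn}
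Bajari, P., H. Hong, J. Krainer, and D. Nekipelov (2010). Estimating static models of strategic interactions. \emph{Journal of Business \& Economic Statistics} 28, 469--482.

\bibitem[Brock and Durlauf(2001)]{bd}
Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. \emph{Review of Economic Studies} 68, 235--260.

\bibitem[Buchholz et~al.(2016)]{bsx}
Buchholz, N., M. Shum, and H. Xu (2016). Semiparametric estimation of dynamic discrete choice models. arXiv:1605.08369.

\bibitem[de~Paula and Tang(2020)]{dpt}
de Paula, \'A. and X. Tang (2020). Testable implications of multiple equilibria in discrete games with correlated types. arXiv:2012.00787.

\bibitem[Guerre et~al.(2000)]{gpv}
Guerre, E., I. Perrigne, and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. \emph{Econometrica} 68, 525--574.

\bibitem[Heckman and Vytlacil(1999)]{hv}
Heckman, J. and E. Vytlacil (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. \emph{Proceedings of the National Academy of Sciences} 96, 4730--4734.

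\bibitem[Hotz and Miller(1993)]{hm}
Hotz, V. J. and R. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.

\bibitem[Lewbel and Tang(2015)]{lt}
Lewbel, A. and X. Tang (2015). Identification and estimation of games with incomplete information using excluded regressors. \emph{Journal of Econometrics} 189, 229--244.

\bibitem[Liu, Vuong and Xu(2017)]{lvx}
Liu, N., Q. Vuong, and H. Xu (2017). Rationalization and identification of binary games with correlated types. \emph{Journal of Econometrics} 201, 249--268. arXiv:1610.08909.

\bibitem[Seim(2006)]{seim}
Seim, K. (2006). An empirical model of firm entry with endogenous product-type choices. \emph{RAND Journal of Economics} 37, 619--640.

\bibitem[Xie(2022)]{xie}
Xie, E. (2022). Nonparametric identification of incomplete information discrete games with non-equilibrium behaviors. Bank of Canada Staff Working Paper 2022-22.

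\end{thebibliography}

\appendix
\section{Identification}

\subsection{Proof of Lemma \ref{lem:solution}}\label{app:solution}

Fix $x$ with $x_i=z$ and $0<\alpha_i(x)<1$, and write $\alpha=\alpha(x)$. If player $i$ moves her cutoff in \eqref{eq:cutoff} from $\alpha_i$ to $t\in(0,1)$, her expected payoff, averaged over her types, changes by
\[
\pi(z)^\top\big[G(t,\alpha_{-i})-G(\alpha)\big]-\int_{\alpha_i}^tQ(v)\,dv .
\]
In equilibrium this is maximal at $t=\alpha_i$, so $\pi(z)^\top b(\alpha)=Q(\alpha_i)$. Every point of $D(z)$ is a limit of such points $\alpha(x)$, so the equality holds on $D(z)$ by continuity.

The structure $\tilde S$ has the same function $\alpha(\cdot)$, and in the same way $\tilde\pi(z)^\top\tilde b(\alpha)=\tilde Q(\alpha_i)$ on $D(z)$. By \eqref{eq:observed} and continuity, $\tilde G=G$ on $\Sp_{\alpha(X)}$, so $\tilde b=b$ on the interior of that set. The interior is dense in the set by SC. Hence $\tilde b=b$ on $D(z)$. \qed

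\subsection{Proof of Lemma \ref{lem:zeros}}\label{app:zeros}

Every solution satisfies $p(z)\in\ker\cR(z)$. Indeed, given $X_i=z$ and $0<\alpha_i(X)<1$, the variable $p(z)^\top\Sigma=q(\alpha_i(X))$ is a function of $\alpha_i(X)$, so $p(z)^\top\overline\Sigma=0$ almost surely. In particular, $\iota$ and $\pi(z)$ lie in $\ker\cR(z)$.

Choose $\alpha^1,\dots,\alpha^k\in D(z)$ whose $i$th coordinates are the given zeros of $q$, and define
\[
L:\ker\cR(z)\to\R^k,\qquad Lv=\big(v^\top b(\alpha^l)\big)_{l\le k}.
\]
The vectors $L\iota=(1)_{l\le k}$ and $L\pi(z)=(Q(\alpha^l_i))_{l\le k}$ span $\R^k$, because $k\le2$ and $Q$ is strictly increasing. Since $\ker\cR(z)$ has dimension $k$, $L$ is injective. But $Lp(z)=(q(\alpha_i^l))_{l\le k}=0$. Therefore $p(z)=0$, and \eqref{eq:linear} gives $q=0$ on $A(z)$. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

By N(i), $A(z^*)$ contains two points. Choose $c$ and $s$ so that $\tilde Q=c+sQ$ at both. Then $s>0$, since $Q$ and $\tilde Q$ are strictly increasing. By Lemma \ref{lem:solution},
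\[
(p,q)=(\tilde\pi,\tilde Q)-c\,(\iota,1)-s\,(\pi,Q)
\]
is a solution, and $q$ has two zeros in $A(z^*)$.

We claim that $p(z)=0$ and $q=0$ on $A(z)$ for all $z\in\CC^n$. Lemma \ref{lem:zeros} gives this for $n=0$. If it holds for $n$, then each state $z$ added in Definition \ref{def:chain} inherits from $A(z')$ the two zeros, or the one zero, that Lemma \ref{lem:zeros} requires. So the claim holds on $\CC^\infty$. As $q$ is continuous and $A^\infty$ lies in the closure of $\bigcup_{z\in\CC^\infty}A(z)$, we also have $q=0$ on $A^\infty$.

Finally, let both structures satisfy N(iii). The coordinate $a^0$ of $\tilde\pi(z^*)=c\,\iota+s\,\pi(z^*)$ gives $c=0$, and taking norms gives $s=1$. \qed

\end{document}
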